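\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ex}{\mathbf{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ins}{\mathrm{in}}

\title{The Cost of Crossing the Random $k$-SAT Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix $k\ge3$ and draw $rn$ clauses of length $k$ on $n$ variables, uniformly and independently. The density $r_k$ at which such formulas stop being satisfiable is now known exactly. Let $r_k(\alpha)$ be the density that can be reached if $\alpha n$ clauses may be violated. We prove that for all small $\alpha>0$,
\[
r_k+\frac{c\,\alpha\ln(1/\alpha)}{(k-1)^{\log^*(1/\alpha)}}\;\le\; r_k(\alpha)\;\le\; r_k+C\alpha\ln(1/\alpha),
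\]
where $c,C>0$ depend only on $k$. It follows that the backbone of the optimal assignments, averaged over densities just above $r_k$, does not jump at the threshold. Our method also shows that the transition has Gaussian-order tails around its median, except for a term of order $n^{-(k-2)2^k-1}$ on the satisfiable side.
\end{abstract}

\section{Introduction}

Random $k$-SAT is the standard example of a computational problem with a phase transition. Most work on it has asked where the transition lies. Here we ask what it costs to go past it.

A \emph{$k$-clause} is a disjunction of $k$ literals on distinct variables. Let $Q_1,Q_2,\dots$ be independent, uniformly random $k$-clauses on $n$ Boolean variables, and let $F_m=F_k(n,m)=Q_1\wedge\dots\wedge Q_m$. Non-integer values of $m$ are rounded down. An event holds \emph{with high probability} (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Throughout, $k\ge3$ is fixed and all constants may depend on $k$.

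Counting assignments shows that $F_k(n,rn)$ is w.h.p.\ unsatisfiable for $r\ge 2^k\ln2$. Achlioptas and Moore~\cite{AM} used the second moment method to come within a factor of about two of this bound, proving satisfiability w.h.p.\ for $r<2^{k-1}\ln2-O(1)$. Achlioptas and Peres~\cite{AP} removed the factor of two, and Coja-Oghlan and Panagiotou~\cite{CP} reduced the gap to $o_k(1)$. Ding, Sly and Sun~\cite{DSS} found the exact threshold for large $k$. In 2026 Carenini~\cite{Car} proved that a limiting threshold $r_k$ exists for every $k\ge3$, and OpenAI~\cite{OAI1} gave another proof. Panchenko~\cite{Pan} characterized $r_k$ by a variational formula. Finally, Achlioptas and Vorobyev~\cite{AV} proved that $r_k$ equals the survey propagation prediction for every $k\ge3$. The range of densities in the theorem of~\cite{AM} has thus been extended as far as it can be, as long as every clause must be satisfied.

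To go further one has to give up some clauses. Let $V(F)$ be the least number of clauses of $F$ violated by any assignment, and let
\[
r_k(\alpha)=\sup\{r:\ V(F_k(n,rn))\le\alpha n\ \text{ w.h.p.}\},
\]
so that $r_k(0)=r_k$. Achlioptas, Naor and Peres~\cite{ANP} gave upper and lower bounds for such thresholds whose ratio tends to $1$ as $k\to\infty$. For fixed $k$, those bounds do not resolve the neighborhood of $r_k$. The ratio $V/n$ has a limit at each density~\cite{BGT}, which is given by a variational formula~\cite{Pan} and is positive exactly when $r>r_k$~\cite{Pan,AV}. At density $r_k+\delta$ the limit is at most $2^{-k}\delta$, since one can keep a solution found just below the threshold. We know of no earlier bound of the form $o(\delta)$ for any $k\ge3$. For $k=2$, Coppersmith, Gamarnik, Hajiaghayi and Sorkin~\cite{CGHS} showed that the answer is $\delta^3$ up to a logarithmic factor.

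We determine the behavior for every $k\ge3$, up to the very slowly growing factor
\[
g(x)=(k-1)^{\log^*x}.
\]
Here $\log^*x$ is the number of times $\log_2$ must be applied to $x$ to get a number at most $1$. Thus $g$ grows more slowly than any fixed iterate of the logarithm.

\begin{theorem}\label{thm:main}
For every $k\ge3$ there are $c,C>0$ such that for all sufficiently small $\alpha>0$,
\[
r_k+\frac{c\,\alpha\ln(1/\alpha)}{g(1/\alpha)}\;\le\;r_k(\alpha)\;\le\;r_k+C\alpha\ln(1/\alpha),
\]
and for every sufficiently small fixed $\delta>0$, w.h.p.
\[
\frac{c\,\delta}{\ln(1/\delta)}\;\le\;\frac{V\bigl(F_k(n,(r_k+\delta)n)\bigr)}{n}\;\le\;\frac{C\,\delta\,g(1/\delta)}{\ln(1/\delta)} .
\]
\end{theorem}

This is the linear-scale case of a statement about the process of adding clauses one at a time. Let $H_w=\max\{m:V(F_m)\le w\}$. In particular, $H_0$ is the last moment at which the formula is satisfiable.

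\begin{theorem}\label{thm:process}
For every $k\ge3$ there are $c,C>0$ such that for any integers $w=w(n)$ with $\ln n\le w\le cn$, w.h.p.
\[
\frac{c\,w\ln(n/w)}{g(n/w)}\;\le\;H_w-H_0\;\le\;C\,w\ln(n/w).
\]
\end{theorem}

Theorem~\ref{thm:main} has a consequence for the geometry of the optimal assignments. Let $\beta(F)$ be the fraction of variables that take the same value in all assignments violating exactly $V(F)$ clauses. Monasson, Zecchina, Kirkpatrick, Selman and Troyansky~\cite{MZKST} proposed this \emph{backbone} as the order parameter of the transition, and predicted that for $k\ge3$ it jumps to a positive value at $r_k$. With $n\to\infty$ taken first, there is no such jump.

\begin{corollary}\label{cor:backbone}
For every $k\ge3$ there are $c,C>0$ such that for every sufficiently small $\delta>0$ and all $n\ge n_0(k,\delta)$,
\[
\frac{c}{\ln(1/\delta)}\;\le\;\frac1\delta\int_{r_k}^{r_k+\delta}\ex\bigl[\beta(F_k(n,rn))^k\bigr]\,{\rm d}r\;\le\;\frac{C\,g(1/\delta)}{\ln(1/\delta)} .
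\]
In particular, $\liminf_n\ex[\beta(F_k(n,rn))]$ is not bounded away from $0$ on any interval $(r_k,r_k+\delta)$.
\end{corollary}

One can also cross the threshold by luck, paying in probability instead of in violated clauses. Wilson~\cite{Wil} showed that the transition has width $\Omega(\sqrt n)$, and OpenAI~\cite{OAI2} proved that $H_0$ has variance $\Theta(n)$. The variance bounds the probability of a deviation of $t$ clauses by $O(n/t^2)$. We find both tails, up to constants in the Gaussian exponent. Let $m_n$ be the largest $m$ for which $F_m$ is satisfiable with probability at least $1/2$.

\begin{theorem}\label{thm:tails}
Let $k\ge3$ and $\gamma=(k-2)2^k+1$. There are $c,C>0$ such that for all large $n$ and all integers $0\le t\le cn$,
\begin{gather*}
c\,\e^{-Ct^2/n}\;\le\;\Pr[F_{m_n+t}\text{ is satisfiable}]\;\le\;C\e^{-ct^2/n},\\
c\bigl(n^{-\gamma}+\e^{-Ct^2/n}\bigr)\;\le\;\Pr[F_{m_n-t}\text{ is unsatisfiable}]\;\le\;C\bigl(n^{-\gamma}+\e^{-ct^2/n}\bigr).
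\end{gather*}
\end{theorem}

The term $n^{-\gamma}$ comes from unsatisfiable subformulas of bounded size, which Scott and Sorkin~\cite{SS} analyzed in their study of densities below the pure literal threshold.

All three theorems rest on one lemma. A \emph{MUF} of a formula is a minimal unsatisfiable subformula. We call it \emph{small} if it has at most $\eps n$ variables and \emph{large} otherwise, where $\eps=\eps(k)>0$ is fixed in Section~\ref{sec:ground}. A \emph{random formula} is a sequence of a given number of independent uniform clauses, and $|F|$ is that number. Put $K=2^{k+2}$.

\begin{lemma}[Exchange]\label{lem:exchange}
There is $\eta=\eta(k)\in(0,1)$ such that the following holds for all $t\ge t_0(k)$. Let $F,A,B$ be independent random formulas on $n$ variables with $|A|=t$, $|B|\le\eta t$ and $|F|+|A|+|B|\le Kn$. Then
\[
\Pr[\,F\wedge A\text{ is satisfiable and }F\wedge B\text{ has a large MUF}\,]\le\e^{-\eta t}.
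\]
\end{lemma}

The closest earlier tools are Carenini's replacement of short clauses by full ones~\cite{Car0,Car} and the deletion estimates of OpenAI~\cite{OAI3} and Panchenko~\cite{Pan}. From that line of work we take the idea of comparing short and full clauses through the number of forced variables. What we need in addition is an error probability that is exponentially small in $t$, so that we can take union bounds over exponentially many choices. None of our proofs uses the value of $r_k$, and only Theorem~\ref{thm:main} and Corollary~\ref{cor:backbone} use its existence.

Sections~\ref{sec:method} and~\ref{sec:intuition} are informal. They explain how the lemma is used and why it holds. Section~\ref{sec:ground} reduces Theorems~\ref{thm:main} and~\ref{thm:process} and Corollary~\ref{cor:backbone} to Lemma~\ref{lem:exchange} and one further lemma. These two lemmata are proved in Sections~\ref{sec:exchange} and~\ref{sec:gain}, and Theorem~\ref{thm:tails} in Section~\ref{sec:tails}. Section~\ref{sec:conc} lists some questions.

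\section{The exchange method}\label{sec:method}

\subsection{Deleting arbitrary clauses}

Suppose that $F_m$ is unsatisfiable and we delete a set $B$ of $w$ of its clauses. If the positions of $B$ are fixed in advance, Lemma~\ref{lem:exchange} says that $t\ge w/\eta$ fresh clauses restore unsatisfiability, except with probability $\e^{-\eta t}$. There are only $\exp(O(w\ln(n/w)))$ ways to choose the positions. So even the best choice gains only $O(w\ln(n/w))$ clauses.

\subsection{Deleting well-chosen clauses}

For the other direction we need single clauses that do as much harm as many random ones. Consider a clause $x_1\vee\dots\vee x_k$ in which each $x_i$ has exactly $d$ other occurrences, all negative. If we give up this clause, we can set every $x_i$ to false, and $kd$ clauses are satisfied at no further cost. If we keep it, some $x_i$ is true, and the other variables must satisfy $d$ random clauses of length $k-1$.

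With $w$ such structures, a solution must therefore satisfy one of $k^w$ sets of $wd$ random clauses. For large $d$, the error $\e^{-\eta wd}$ in Lemma~\ref{lem:exchange} beats the number of sets. Hence we can trade the $w$ clauses for $\eta wd$ fresh ones.

Variables of degree $d$ have density $\exp(-\Theta(d\ln d))$, so this construction allows $d$ of order $\ln(n/w)/\ln\ln(n/w)$. Nesting it, with exponentially smaller degrees at each successive level, replaces the factor $\ln\ln(n/w)$ by $g(n/w)$.

\section{Intuition}\label{sec:intuition}

\subsection{Why clauses can be exchanged}

Suppose that $F\wedge B$ is unsatisfiable. Fix the variables of $B$ so as to satisfy $B$, and delete the clauses containing fixed variables one by one. If a deletion makes the formula satisfiable, then every literal of the deleted clause is forced to be false.

If many variables are forced at that moment, a few clauses of $A$ will make the formula unsatisfiable again. If few are forced, we get the same effect by fixing one more variable so as to satisfy the deleted clause. This second case is a coincidence. One variable of the clause led us to it and a second leads us onward, but a third has landed in a small set. A long series of such coincidences is exponentially unlikely. This is the main use of $k\ge3$.

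\subsection{Backbones and statistical physics}

In the cavity picture, solutions form clusters with many frozen variables, and each new clause destroys a constant fraction of the clusters. Allowing one more violation, when $w$ are already allowed, should multiply the number of clusters by about $n/w$. That pays for about $\ln(n/w)$ further clauses. This standard kind of counting suggests the order $w\ln(n/w)$, but our proofs do not use clusters.

The same picture accounts for Corollary~\ref{cor:backbone}. Between two increases of $V$, the optimal assignments should lie in a bounded number of clusters only during the last few steps. At other times there are many optimal clusters, and they agree on few variables. So the corollary is consistent with the freezing of individual clusters.

\section{Groundwork}\label{sec:ground}

From now on $n$ is large, and we regard a clause as an ordered $k$-tuple of literals. A random clause contains $a$ given variables with probability at most $(k/n)^a$. We use the bounded differences inequality~\cite{McD}: if $X$ is a function of $m$ independent inputs, and changing one input changes $X$ by at most $\Delta$, then $\Pr[X\le\ex X-y]\le\exp(-2y^2/(m\Delta^2))$ for $y\ge0$.

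A clause is \emph{inside} a set $S$ of variables if all its variables belong to $S$. Given a formula, let $\ins(S)$ be the number of its clauses inside $S$, and call $S$ \emph{dense} if $\ins(S)>8|S|/(5k)$. Put
\[
D=(\e^2Kk)^{15},\qquad \eps=\frac1{\e D^2},\qquad \psi(s)=s\ln\frac{\e n}{s},\qquad\psi(0)=0 .
\]
The function $\psi$ is increasing on $[0,n]$, and there are at most $\e^{\psi(u)}$ sets of at most $u$ variables. The next lemma is the usual sparsity estimate, as in~\cite{CS}.

\begin{lemma}\label{lem:sparse}
Let $0\le u\le\eps n$ be an integer. A random formula with at most $Kn$ clauses has a dense set $S$ with $u<|S|\le\eps n$ with probability at most $2\e^{-\psi(u+1)/30}$.
\end{lemma}

\begin{proof}
Let $1\le s\le\eps n$ and $j=\lfloor 8s/(5k)\rfloor+1$. Then $s/k\le j\le s$ and $(k-1)j\ge16s/15$. The probability that some set of size $s$ is dense is at most
\[
\binom ns\binom{Kn}{j}\Bigl(\frac sn\Bigr)^{kj}
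\le\Bigl(\frac{\e n}s\Bigr)^s(\e Kk)^j\Bigl(\frac sn\Bigr)^{(k-1)j}
\le\Bigl(\frac{Ds}n\Bigr)^{s/15}\le\e^{-\psi(s)/30}.
\]
Since $\psi'(s)=\ln(n/s)\ge30$ for $s\le\eps n$, these bounds fall by a factor of at least $\e$ from each $s$ to the next. Summing over $s>u$ gives the claim.
\end{proof}

Every variable of a MUF occurs in at least two of its clauses, so the variables of a MUF form a dense set. Lemma~\ref{lem:sparse} with $u=0$ shows that w.h.p.\ $F_{Kn}$ has no small MUF. In that case $F_m$ is satisfiable for all $m\le\eps n/k$. Also, the expected number of solutions of $F_{2^kn}$ is at most $(2/\e)^n$. Hence w.h.p.
\begin{equation}\label{eq:typical}
F_{Kn}\text{ has no small MUF}\qquad\text{and}\qquad \frac{\eps n}{2k}\le H_0<2^kn .
\end{equation}

The construction sketched in Section~\ref{sec:method} gives the following.

\begin{lemma}\label{lem:gain}
There is $c>0$ such that for $\ln n\le w\le cn$ there is an integer $b$ with $c\,w\ln(n/w)/g(n/w)\le b\le n$ and the following property. Uniformly for $\eps n/(2k)\le m\le2^kn$,
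\[
\Pr[\,F_m\text{ is satisfiable, }F_{m+b}\text{ has no small MUF, and }V(F_{m+b})>w\,]=o(1/n).
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:process}]
For the lower bound, sum the estimate of Lemma~\ref{lem:gain} over $m$ and use~\eqref{eq:typical}. This shows that w.h.p.\ $V(F_{H_0+b})\le w$.

For the upper bound let $t=\lceil(4/\eta)\,w\ln(n/w)\rceil$. Take $c$ so small that $n/w\ge\e K$ and $t+w\le n$. Suppose that~\eqref{eq:typical} holds and $H_w>H_0+t+w$. Then for $m=H_0+1\le 2^kn$ the formula $F_m$ has a large MUF, and deleting the clauses in some set $W$ of $w$ positions makes $F_{m+t+w}$ satisfiable.

Now fix $m$ and $W$. Let $B$ consist of the clauses of $F_m$ with positions in $W$, let $F$ be the rest of $F_m$, and let $A$ consist of the first $t$ later clauses with positions outside $W$. By Lemma~\ref{lem:exchange}, the event just described has probability at most $\e^{-\eta t}$ for this pair $(m,W)$. The sum over all pairs is at most
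\[
Kn\,(\e Kn/w)^w\,\e^{-\eta t}\le Kn\,(n/w)^{-2w}=o(1).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By~\cite{Car}, $F_k(n,rn)$ is w.h.p.\ satisfiable for $r<r_k$ and w.h.p.\ unsatisfiable for $r>r_k$. That is, $H_0/n\to r_k$ in probability. Note also that $g(x^2)\le(k-1)g(x)$ for $x\ge4$. The bounds on $r_k(\alpha)$ follow from Theorem~\ref{thm:process} with $w=\lfloor\alpha n\rfloor$.

For the bounds on $V$, let $c,C$ be the constants of Theorem~\ref{thm:process} and put
\[
w_1=\Bigl\lfloor\frac{\delta n}{4C\ln(1/\delta)}\Bigr\rfloor,\qquad
w_2=\Bigl\lceil\frac{2k\,\delta n\,g(1/\delta)}{c\ln(1/\delta)}\Bigr\rceil .
\]
For small $\delta$, both $n/w_1$ and $n/w_2$ lie between $\delta^{-1}$ and $\delta^{-2}$. So w.h.p.\ $H_{w_1}\le H_0+\delta n/2$ and $H_{w_2}\ge H_0+2\delta n$. Hence w.h.p.\ $w_1<V(F_{(r_k+\delta)n})\le w_2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:backbone}]
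We have $V(F_{m+1})=V(F_m)+1$ if every optimal assignment of $F_m$ violates $Q_{m+1}$, and $V(F_{m+1})=V(F_m)$ otherwise. The first case occurs exactly when each literal of $Q_{m+1}$ is false in all optimal assignments. Therefore
\[
\ex V(F_{m+1})-\ex V(F_m)=2^{-k}\,\ex[\beta(F_m)^k]+O(1/n).
\]
Since $V(F_m)\le\max(0,m-H_0)$, we have $\ex V(F_{r_kn})=o(n)$. Summing over $m$ shows that the integral in the corollary equals $2^k\,\ex V(F_{(r_k+\delta)n})/n+o(1)$. As $V/n$ is bounded, Theorem~\ref{thm:main} gives both inequalities. The last assertion follows from Jensen's inequality and Fatou's lemma, because the upper bound tends to $0$ with $\delta$.
\end{proof}

\section{Proof of Lemma~\ref{lem:exchange}}\label{sec:exchange}

We describe a procedure that converts the unsatisfiability of $F\wedge B$ into that of $F\wedge A$. The procedure involves choices, and we treat it with two lemmata. The first says that it is very unlikely to run for long, whatever the choices. The second provides choices with which it never gets stuck.

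In this section write $F=Q_1\wedge\dots\wedge Q_m$ and $A=Q_{m+1}\wedge\dots\wedge Q_M$, where $M=m+t$. Set
\[
\theta=\frac1{100Kk^3},\qquad q=\Bigl(\frac\theta4\Bigr)^k,\qquad \omega=20Kk,\qquad \ell=\lfloor\xi t\rfloor .
\]
Since $t\le Kn$, we can choose the constant $\xi\in(0,1)$ so small that
\begin{equation}\label{eq:ell}
\omega\ell\le qt/2,\qquad 2\ell\le\theta n/4,\qquad (k+1)\ell\le\eps n/50 .
\end{equation}
A variable is \emph{frozen} in a satisfiable formula if it has the same value in all solutions.

\paragraph{The procedure.}
Fix sets of variables $U\subseteq R=\{x_1,\dots,x_z\}$ with $z\le\ell$. The procedure keeps a list $\Lambda=(\lambda_1,\lambda_2,\dots)$ of literals on distinct variables $x_1,x_2,\dots$, a pointer $(p,i)$, and a clock $s\in[m,M]$. Its \emph{current formula} $\Phi_s(\Lambda,p,i)$ is the conjunction of the literals of $\Lambda$ and of those clauses $Q_d$, $d\le s$, such that
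\begin{itemize}
\item $Q_d$ is not inside $U$,
\item $Q_d$ contains none of the variables $x_1,\dots,x_{p-1}$, and
\item if $d\le i$, then $Q_d$ does not contain the variable $x_p$.
\end{itemize}
Thus $\Phi_s(\Lambda,p,M)=\Phi_s(\Lambda,p+1,0)$.

Start with $s=m$ and with any literals $\lambda_1,\dots,\lambda_z$ on $x_1,\dots,x_z$ for which $\Phi_m(\Lambda,1,0)$ is unsatisfiable. For $p=1,2,\dots$, as long as $p$ is at most the current length of $\Lambda$, and for $i=1,\dots,M$, examine $\Phi_s(\Lambda,p,i)$.
\begin{itemize}
\item If it is unsatisfiable, do nothing.
\item If it is satisfiable with at most $\theta n$ frozen variables, \emph{branch}: choose a literal of $Q_i$ whose variable is not yet listed, and append it to $\Lambda$. If there is none, the procedure is \emph{stuck} and stops.
\item If it is satisfiable with more than $\theta n$ frozen variables, \emph{wait}: increase $s$, one unit at a time, until the current formula is unsatisfiable. If it is still satisfiable when $s=M$, the procedure \emph{times out} and stops.
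\end{itemize}
A \emph{run} is an execution with any permitted choices.

After each completed step the current formula is unsatisfiable. Indeed, suppose that $\Phi_s(\Lambda,p,i-1)$ is unsatisfiable and $\Phi_s(\Lambda,p,i)$ is satisfiable. The two differ by the deletion of $Q_i$, so
\begin{equation}\label{eq:critical}
Q_i\text{ contains }x_p,\text{ and every solution of }\Phi_s(\Lambda,p,i)\text{ violates }Q_i .
\end{equation}
In particular all variables of $Q_i$ are frozen, and appending a literal of $Q_i$ destroys all solutions. A deleted clause never returns, so the branchings and waits of a run have distinct indices $i$.

If a run neither gets stuck nor times out, then at its end no remaining clause $Q_d$ contains a listed variable. These clauses are then unsatisfiable by themselves, and so is $F\wedge A$.

\begin{lemma}\label{lem:runs}
For fixed $U$ and $R$, with probability at least $1-3\e^{-\ell}$ no run completes $\ell$ branchings and no run times out.
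\end{lemma}

\begin{lemma}\label{lem:oracle}
Let $u\le\eps n/2$, and let $G$ be a formula with no dense set of size in $(u,\eps n]$. There is a set $U$ of at most $u$ variables with the following property. For every assignment $\sigma$ of $U$, one can answer any adaptive sequence of at most $\eps n/50$ requests for the value of a variable, consistently with $\sigma$ and with earlier answers, so that every clause of $G$ falsified by $\sigma$ and the answers is inside $U$.
\end{lemma}

We first deduce Lemma~\ref{lem:exchange}. Let $u$ be the largest integer in $[0,n]$ with $\psi(u)\le\ell/2$, so that $u\le\ell/2$. Put $\eta=\xi/(100k)$. For large $t$ the formula $B$ has at most $\ell/2$ variables. Condition on $B$, and apply Lemma~\ref{lem:runs} to every $U$ with $|U|\le u$, taking for $R$ the union of $U$ and the variables of $B$. Also apply Lemma~\ref{lem:sparse} to $G=F\wedge A\wedge B$. Outside an event of probability at most
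\[
3\e^{-\ell/2}+2\e^{-\ell/60}\le\e^{-\eta t},
\]
the conclusion of Lemma~\ref{lem:runs} holds for all these $U$, and $G$ satisfies the hypothesis of Lemma~\ref{lem:oracle}. Assume this, and let $U$ be the set given by Lemma~\ref{lem:oracle}.

Suppose that $F\wedge B$ has a large MUF $T$. The clauses of $T$ inside $U$ form a proper subformula of $T$, so some assignment $\sigma$ of $U$ satisfies them. Request the values of the variables of $B$, and let $\Lambda$ record $\sigma$ and the answers. Then $\Lambda$ satisfies every clause of $B$ that is not inside $U$. A solution of $\Phi_m(\Lambda,1,0)$ would therefore satisfy $T$. So this formula is unsatisfiable, and we may start the procedure.

At each branching, request the values of the variables of $Q_i$. Since $Q_i$ is not inside $U$, the answers make one of its literals true. All listed literals agree with the answers, so by~\eqref{eq:critical} the variable of this literal is not listed. We append this literal. Up to and including the $\ell$th branching we need at most $(k+1)\ell$ requests, which~\eqref{eq:ell} permits. But no run completes $\ell$ branchings or times out. Hence this run ends without getting stuck or timing out, and $F\wedge A$ is unsatisfiable. This proves Lemma~\ref{lem:exchange}.

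\begin{proof}[Proof of Lemma~\ref{lem:runs}]
We bound three events by $\e^{-\ell}$ each. The counting of execution records is in the spirit of Moser and Tardos~\cite{MT}.

\smallskip\noindent\emph{Some run completes $\ell$ branchings.}
The \emph{record} of the first $j\le\ell$ branchings consists of the literals $\lambda_1,\dots,\lambda_{z+j}$ and the pointers $(p_1,i_1),\dots,(p_j,i_j)$ at which the branchings occur. The variables $x_1,\dots,x_{z+j}$ are distinct, the $i_a$ are distinct, and the $p_a$ are nondecreasing with $p_a<z+a\le2\ell$. There are at most $2^\ell$ choices for the initial signs and at most $\binom{2\ell+j}{j}\le8^\ell$ for the $p_a$. So there are at most $16^\ell(2nM)^j$ possible records.

Fix a possible record with $j=\ell$. For $a\le\ell$ and $m\le s\le M$, let $\Psi_{a,s}$ be the formula $\Phi_s((\lambda_1,\dots,\lambda_{z+a-1}),p_a,i_a)$ with the clauses in positions $i_1,\dots,i_a$ omitted. Let $Z_a$ be the union of the sets of frozen variables of those $\Psi_{a,s}$ that are satisfiable and have at most $\theta n$ frozen variables. These sets increase with $s$, so $|Z_a|\le\theta n$. Moreover, $Z_a$ does not depend on $Q_{i_1},\dots,Q_{i_a}$.

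If a run has this record, then its current formula at the $a$th branching is one of the $\Psi_{a,s}$. By~\eqref{eq:critical} and $k\ge3$, the following event $E_a$ then holds: $Q_{i_a}$ contains $x_{p_a}$, $x_{z+a}$, and a third variable that lies in $Z_a$.

Reveal first all clauses in positions other than $i_1,\dots,i_\ell$, and then $Q_{i_\ell},Q_{i_{\ell-1}},\dots,Q_{i_1}$ in this order. Just before $Q_{i_a}$ is revealed, the set $Z_a$ and the events $E_{a+1},\dots,E_\ell$ are determined. The conditional probability of $E_a$ is thus at most $\theta n(k/n)^3$. Summing over records gives at most
\[
16^\ell(2nM)^\ell\,(\theta k^3/n^2)^\ell\le(32Kk^3\theta)^\ell\le\e^{-\ell}.
\]

\smallskip\noindent\emph{Some run begins $\omega\ell$ waits while completing fewer than $\ell$ branchings.}
Specify the record of the $j<\ell$ branchings that precede the last of these waits, and the set of the $\omega\ell$ pointers at which the waits begin. Each branching requires a specified clause to contain two specified variables. Each wait requires a specified clause to contain one. All these clauses have distinct positions. The probability is therefore at most
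\[
\sum_{j<\ell}16^\ell(2nM)^j\binom{2\ell M}{\omega\ell}\Bigl(\frac kn\Bigr)^{2j+\omega\ell}
\le(32Kk^2)^\ell\Bigl(\frac{2\e Kk}{\omega}\Bigr)^{\omega\ell}
\le(32Kk^2\e^{-\omega})^\ell\le\e^{-\ell}.
\]

\smallskip\noindent\emph{Some run times out with fewer than $\ell$ branchings and fewer than $\omega\ell$ waits.}
Fix the initial signs and, for each of the first $\ell-1$ branchings, the place in $Q_i$ of the chosen literal. There are at most $(2k)^\ell$ possibilities. Each determines a single execution, which we abandon if a prescribed choice is not permitted or an $\ell$th branching is due. Everything this execution does while the clock is at most $s$ is determined by $Q_1,\dots,Q_s$.

Suppose that the clock is about to move from $s$ to $s+1$. The current formula then has more than $\theta n-2\ell$ frozen variables that are not listed. With conditional probability at least $2^{-k}((\theta n-2\ell-k)/n)^k\ge q$, the clause $Q_{s+1}$ uses only such variables and all its literals are frozen to false. In that case $Q_{s+1}$ enters the current formula and ends the wait.

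The event under consideration requires $t$ moves of the clock, of which fewer than $\omega\ell\le qt/2$ end a wait. By comparison with a ${\rm Bin}(t,q)$ variable and Chernoff's bound, its probability is at most
\[
(2k)^\ell\e^{-qt/8}\le(2k)^\ell\e^{-\omega\ell/4}\le\e^{-\ell}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
We use a closure argument of the kind that is standard in lower bounds for resolution and DPLL; see~\cite{CS,AHI}. For $|S|\le\eps n$ put
\[
\phi(S)=|S|-\tfrac{3k}5\,\ins(S).
\]
If $S$ is not dense then $\phi(S)\ge|S|/25$. Hence in all cases
\begin{equation}\label{eq:size}
|S|\le\max\{u,25\phi(S)\}.
\end{equation}
Call $S$ \emph{closed} if no superset of size at most $\eps n$ has a smaller value of $\phi$. By minimizing $\phi$ over such supersets, we see that every $S$ has a closed superset $S'$ with $\phi(S')\le\phi(S)$. Let $U$ be obtained in this way from the empty set. Then $\phi(U)\le0$, so $|U|\le u$.

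Let $S$ be closed, and let $S\subseteq S'$ with $|S'|\le\eps n$. We claim that every assignment of $S$ extends to $S'$ so as to satisfy all clauses that are inside $S'$ but not inside $S$. Since $S$ is closed, any $j\ge1$ of these clauses contain at least $3kj/5>kj/2$ variables outside $S$. One of these variables occurs in only one of the $j$ clauses. Satisfy the other $j-1$ clauses by induction, and then use this variable to satisfy the remaining one. This proves the claim.

To answer requests we maintain a closed set $S\supseteq U$ and an assignment of $S$ that extends $\sigma$ and satisfies all clauses inside $S$ but not inside $U$. Initially $S=U$. When a variable $x\notin S$ is requested, we pass to a closed set $S'\supseteq S\cup\{x\}$ with $\phi(S')\le\phi(S\cup\{x\})\le\phi(S)+1$, and extend the assignment by the claim. All answers are read from the maintained assignment. During the first $\eps n/50$ requests we have $\phi(S)\le\eps n/50$. So $|S|\le\eps n/2$ by~\eqref{eq:size}, and there is always room for the next variable.
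\end{proof}

\section{Proof of Lemma~\ref{lem:gain}}\label{sec:gain}

\subsection{The gadget}

Let $d_1,\dots,d_h\ge2$ be integers. A \emph{trap of height $i$} at a variable $x$ has $d_i$ clauses whose first literal is $\neg x$. If $i=1$, the other $k-1$ places of these clauses are left \emph{open}, and the clauses are called \emph{leaves}. If $i>1$, each of the other places holds the positive literal of a new variable, and each new variable carries its own trap of height $i-1$.

The \emph{gadget} consists of a \emph{root} clause $x_1\vee\dots\vee x_k$ and a trap of height $h$ at each of its $k$ variables. Let it have $v$ variables and $f$ clauses. Its incidence graph is a tree, so exactly $v+f-1$ places are not open. Put $d=d_1\cdots d_h\le f$. We need two properties.
\begin{enumerate}
\item[(a)] Setting all $v$ variables to false satisfies every clause except the root.
\item[(b)] There is a family of at most $k^{2d/d_1}$ sets of $d$ leaves each, called \emph{selections}, with the following property. However the open places are filled, any assignment that satisfies the gadget satisfies the open part of every leaf in some selection.
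\end{enumerate}
Property (a) is clear. For (b), pick a true variable in the root. The first literal of each of its $d_h$ other clauses is false, so we can pick a further true variable in each of them, and so on. We arrive at $d$ leaves whose first literals are false. The number of picks is $1+d_h+d_hd_{h-1}+\dots+d_h\cdots d_2\le2d/d_1$, and each pick has at most $k$ outcomes.

We take $h\ge2$ and
\[
d_1=\lceil10\ln k/\eta\rceil,\qquad d_i=2^{d_{i-1}}\quad(1<i<h),\qquad 2\le d_h\le2^{d_{h-1}} .
\]
As $h$ and $d_h$ vary, the values of $d$ start at $2d_1$, and consecutive values differ by a factor of at most $2$. Let $\kappa\in(0,1)$ be a constant to be fixed below. Since $\ln x/g(x)\to\infty$, if $w/n$ is small enough we can arrange that
\begin{equation}\label{eq:d}
\frac{\kappa\ln(n/w)}{2\,g(n/w)}\le d\le\frac{\kappa\ln(n/w)}{g(n/w)} .
\end{equation}
We then have $h-1\le\log^*d_{h-1}\le\log^*(n/w)$.

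We measure the rarity of the gadget by $L=\sum_x\deg(x)\ln\deg(x)$, where the sum is over its variables. All degrees are at least $3$, so $v,f\le L$. There are $k(k-1)^{h-i}d_h\cdots d_{i+1}$ variables that carry a trap of height $i$, each of degree $d_i+1$. They contribute at most
\[
2k(k-1)^{h-i}\,d\;\frac{\ln(d_i+1)}{d_1\cdots d_{i-1}}
\]
to $L$. The last fraction is a constant for $i=1$ and is at most $1$ for $i>1$. Summing over $i$ gives a constant $C_1\ge1$, independent of $\kappa$, with
\begin{equation}\label{eq:L}
L\le C_1\,g(n/w)\,d\le C_1\kappa\ln(n/w).
\end{equation}
In particular $v,f=O(\ln n)$.

\subsection{Counting copies}

Fix $m$ with $\eps n/(2k)\le m\le2^kn$, and let $j=\lfloor w/2\rfloor$. A \emph{placement} maps the variables of the gadget injectively to the $n$ variables, and its clauses injectively to positions in $\{1,\dots,m\}$. The images of the variables are called \emph{internal}. A placement is a \emph{copy} if the clauses in these positions have the prescribed literals in all places that are not open, and the internal variables occur nowhere else in $F_m$.

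A \emph{packing} is an ordered $j$-tuple of copies with disjoint sets of positions. Equivalently, it is a copy of the disjoint union of $j$ gadgets. Let $X$ be the number of copies and $Y$ the number of packings.

A clause other than a leaf is as prescribed with probability $(1+O(1/n))(2n)^{-k}$. For a leaf the probability is $(1-O(v/n))/(2n)$, and it is at most $1/(2n)$ also for a placement of $j$ gadgets. A random clause avoids $a$ given variables with probability $\binom{n-a}{k}/\binom nk\le\e^{-ka/n}$. Since $v,f=O(\ln n)$, we obtain
\begin{equation}\label{eq:moments}
\ex X=(1+o(1))\mu,\qquad \ex Y\le\bigl((1+o(1))\,\mu\,\e^{kjvf/n}\bigr)^j,
\end{equation}
where
\[
\mu=n^vm^f(2n)^{-(v+f-1)}\e^{-kvm/n}\ge n\e^{-C_2L}
\]
for a constant $C_2$ independent of $\kappa$.

A given variable is internal in at most $v\prod_x\deg(x)!\le v\e^L$ copies. To see this, choose its role in the gadget and a bijection between the gadget clauses at that role and the clauses of $F_m$ containing it. This determines the images of the neighboring variables, and we continue through the tree. Put $\Delta=kfv\e^L$. Every clause of a copy contains an internal variable, so a copy shares a position with at most $\Delta$ copies, itself included. If one clause of $F_m$ is changed, every copy created or destroyed has an internal variable in the old or the new clause. So $X$ changes by at most $2kv\e^L\le\Delta$.

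There is a constant $C_3\ge1$, independent of $\kappa$, such that each of
\[
\frac{\mu^2}{5m\Delta^2},\qquad\frac{\mu}{4\Delta},\qquad\frac{n}{300kvf}
\]
is at least $n\e^{-C_3L}$. We fix $\kappa=1/(2C_1C_3)$. Then $n\e^{-C_3L}\ge\sqrt{nw}$ by~\eqref{eq:L}, and so
\begin{equation}\label{eq:room}
\frac{\mu^2}{m\Delta^2}\ge5\sqrt n,\qquad j\Delta\le\frac\mu4,\qquad kjvf\le\frac n{300}.
\end{equation}
The bounded differences inequality gives $\Pr[X<\mu/2]\le\e^{-\sqrt n}$. If $X\ge\mu/2$, we can build a packing one copy at a time with at least $\mu/4$ choices at each step. Together with~\eqref{eq:moments} this yields
\begin{equation}\label{eq:Y}
\Pr[\,Y<(\mu/4)^j\,]\le\e^{-\sqrt n}\qquad\text{and}\qquad\ex Y\le(2\mu)^j .
\end{equation}

\subsection{Exchanging the gadgets}

Let $b=\lfloor\eta jd\rfloor$. By~\eqref{eq:d} and~\eqref{eq:room}, it has the size required in Lemma~\ref{lem:gain}. Given a packing, let $I$ be its set of $jv$ internal variables. Let $F$ consist of the clauses of $F_m$ outside the packing, and let $B$ consist of those of $Q_{m+1},\dots,Q_{m+b}$ that avoid $I$. Call the packing \emph{bad} if
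\begin{enumerate}
\item[(i)] more than $j$ of $Q_{m+1},\dots,Q_{m+b}$ meet $I$, or
\item[(ii)] $F_m$ is satisfiable and $F\wedge B$ has a MUF with more than $\eps n$ variables.
\end{enumerate}

Fix a placement of $j$ gadgets and condition on its being a packing. By~\eqref{eq:room} and $b\le jf$, the probability of (i) is at most
\[
\binom bj\Bigl(\frac{kjv}n\Bigr)^j\le\Bigl(\frac{\e bkv}{n}\Bigr)^j\le100^{-j}.
\]

To bound (ii), condition also on which of $Q_{m+1},\dots,Q_{m+b}$ avoid $I$. All the conditions concern individual clauses, so the clauses remain independent. Now $F$ and $B$ are random formulas on the $n'=n-jv\ge n/2$ variables outside $I$, and the open parts of the leaves are uniform $(k-1)$-clauses on the same variables. Pad each open part, independently, with a uniform literal on a further variable outside $I$. This makes it a uniform $k$-clause on those $n'$ variables.

For each choice of one selection in every gadget, the padded open parts of the selected leaves form a random formula $A$ with $jd$ clauses, independent of $F$ and $B$. By (b), if $F_m$ is satisfiable then so is $F\wedge A$ for at least one choice. We have $jd\to\infty$, $|B|\le\eta jd$, and $|F|+|A|+|B|\le m+b\le Kn'$. So Lemma~\ref{lem:exchange} applies on $n'$ variables, and a MUF as in (ii) is large there too. By the choice of $d_1$, the probability of (ii) is at most
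\[
k^{2jd/d_1}\e^{-\eta jd}\le\e^{-\eta jd/2}\le\e^{-5j}\le100^{-j}.
\]

The expected number of bad packings is therefore at most $2\cdot100^{-j}(2\mu)^j$. By Markov's inequality and~\eqref{eq:Y}, there is a packing that is not bad, except with probability at most
\[
\e^{-\sqrt n}+2\,(8/100)^j=o(1/n).
\]
Here we used $j\ge\frac12\ln n-1$ and $\ln(100/8)>2$.

Take such a packing, and suppose that $F_m$ is satisfiable and $F_{m+b}$ has no small MUF. Then $F\wedge B$ has no MUF of either kind, so it has a solution. Extend this solution by setting every variable of $I$ to false. By (a), the only clauses of $F_{m+b}$ that can be violated are the $j$ roots and the at most $j$ later clauses that meet $I$. Hence $V(F_{m+b})\le2j\le w$. \qed

\section{Proof of Theorem~\ref{thm:tails}}\label{sec:tails}

By~\eqref{eq:typical} we have $\eps n/(2k)\le m_n<2^kn$. So for small $c$, all formulas in the theorem have between $\eps n/(4k)$ and $Kn/2$ clauses.

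\subsection{Small MUFs}

We show that for $m$ in this range
\begin{equation}\label{eq:small}
\Pr[F_m\text{ has a small MUF}]=\Theta(n^{-\gamma}),
\end{equation}
following the method of~\cite{SS}. By Lemma~\ref{lem:sparse}, small MUFs with more than $30\gamma$ variables contribute $O(n^{-\gamma})$. There are finitely many other MUFs up to renaming. One with $f$ clauses and $v$ variables occurs with probability $O(n^{v-(k-1)f})$. Each clause excludes a fraction $2^{-k}$ of the assignments, so $f\ge2^k$. Tarsi's lemma~\cite{AL} states that every MUF has $v\le f-1$. Hence $(k-1)f-v\ge\gamma$, which gives the upper bound.

For the lower bound, take a complete decision tree of depth $k$ with distinct variables at its $2^k-1$ inner nodes. The $2^k$ clauses that forbid its branches form a MUF. The expected number of sets of positions in $F_m$ carrying such a formula is $\Theta(n^{-\gamma})$. If a second such set has $a\ge1$ positions outside the first, then it has at most $ka/2$ new variables, since each occurs at least twice. As $ka/2<(k-1)a$, the expected number of pairs is $o(n^{-\gamma})$. Inclusion--exclusion gives~\eqref{eq:small}.

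\subsection{The upper bounds}

We use a form of the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen~\cite{MOS}. The Appendix contains a short proof.

\begin{lemma}\label{lem:reverse}
Let $X$ be a finite sequence of independent random variables with finite ranges, and let $s$ be a positive integer. Obtain $X'$ from $X$ by resampling each coordinate independently with probability $1/s$. Then for all sets $E,E'$,
\[
\Pr[X\in E,\ X'\in E']\ge\bigl(\Pr[X\in E]\,\Pr[X\in E']\bigr)^s .
\]
\end{lemma}

We claim that whenever $m+t\le Kn$,
\begin{equation}\label{eq:product}
\Pr[F_m\text{ has a large MUF}]\cdot\Pr[F_{m+t}\text{ is satisfiable}]\le C\e^{-ct^2/n}.
\end{equation}
We may assume $t\ge\sqrt n$. Apply Lemma~\ref{lem:reverse} to $X=(Q_1,\dots,Q_{m+t})$ and the two events in~\eqref{eq:product}, with $s=\lceil20Kn/(\eta t)\rceil$. The set $W$ of resampled positions has expected size at most $\eta t/20$. So by Chernoff's bound $|W|\le\eta t/2$, except with probability $\e^{-\eta t/2}$.

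Fix such a $W$. Let $B$ consist of the clauses of $F_m$ with positions in $W$, let $F$ be the rest of $F_m$, and let $A$ consist of the clauses with positions in $(m,m+t]\setminus W$. Then $|A|\ge t/2$ and $|B|\le\eta|A|$. If $X\in E$ and $X'\in E'$, then $F\wedge B$ has a large MUF and $F\wedge A$ is satisfiable. By Lemma~\ref{lem:exchange}, the $s$th power of the left side of~\eqref{eq:product} is therefore at most $2\e^{-\eta t/2}$. Since $s=O(n/t)$, this proves the claim.

Take $m=m_n-t$ in~\eqref{eq:product}. The second factor is at least $1/2$, and adding~\eqref{eq:small} gives the upper bound for unsatisfiability. Next take $m=m_n+1$, with $t-1$ in place of $t$. The first factor is at least $1/2-o(1)$, which gives the upper bound for satisfiability.

\subsection{The lower bounds}

In view of~\eqref{eq:small}, only the Gaussian terms remain. We adapt Wilson's argument~\cite{Wil}. Let $M=Kn$. Call a clause of $F_M$ \emph{idle} if it has a variable that occurs in no other clause of $F_M$, and \emph{active} otherwise. Idle clauses do not affect the satisfiability of any subformula. The expected number of variables that occur exactly once is $(Kk\e^{-Kk}+o(1))n$. By bounded differences, w.h.p.\ the number $N$ of idle clauses lies in $[c_0n,n]$ for a constant $c_0>0$.

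Condition on the subsequence of idle clauses and on the subsequence of active clauses. All interleavings of the two are equally likely. The number $Y_m$ of active clauses in $F_m$ is thus hypergeometric, with mean $\rho m$ for $\rho=1-N/M$ and with variance at most $M$. Moreover, $F_m$ is satisfiable if and only if $Y_m\le J$, where $J$ is determined by the conditioning.

By Chebyshev's inequality and the definition of $m_n$, each of the events
\[
J\ge\rho m_n-3\sqrt M\qquad\text{and}\qquad J\le\rho(m_n+1)+3\sqrt M
\]
holds together with $N\in[c_0n,n]$ with probability at least $1/2-1/9-o(1)$. On the first event, $F_{m_n+t}$ is satisfiable if $Y_{m_n+t}$ is at least $t+3\sqrt M$ below its mean. On the second, $F_{m_n-t}$ is unsatisfiable if $Y_{m_n-t}$ is at least $t+2+3\sqrt M$ above its mean.

For $m=m_n\pm t$, both $\rho$ and $m/M$ are bounded away from $0$ and $1$. Stirling's formula then gives constants $c',C'>0$ with
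\[
\Pr[Y_m=y]\ge c'n^{-1/2}\e^{-C'(y-\rho m)^2/n}
\]
for all integers $y$ with $|y-\rho m|\le c'n$. Summing over $\lceil\sqrt n\,\rceil$ consecutive values of $y$ shows that each of the two deviations has probability at least $c\,\e^{-Ct^2/n}$, provided $t\le cn$ and $c$ is small. \qed

\section{Conclusions}\label{sec:conc}

For every $k\ge3$ and $\ln n\le w\le cn$, each of $w$ violated clauses pays for about $\ln(n/w)$ further clauses beyond the point where satisfiability is lost. Our upper and lower bounds for this quantity differ by a factor of order $(k-1)^{\log^*(n/w)}$, which we have not been able to remove. Three questions remain.
\begin{enumerate}
\item Is $r_k(\alpha)-r_k$ of order exactly $\alpha\ln(1/\alpha)$? Our gadget loses a factor $k-1$ at each level, because every way of satisfying a clause must be made expensive. A sharp bound may have to exploit the large number of clusters.
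\item Does the lower bound of Theorem~\ref{thm:process} hold for random NAE $k$-SAT? Property (a) of the gadget relies on pure literals, which do not help in that problem.
\item Does $\limsup_n\ex[\beta(F_k(n,rn))]$ tend to $0$ as $r\downarrow r_k$, without averaging over $r$?
\end{enumerate}

\appendix
\section{Proof of Lemma~\ref{lem:reverse}}

We first show that for $a,b\ge0$,
\begin{equation}\label{eq:two}
\Bigl(\frac{a+b}2\Bigr)^s\le\Bigl(1-\frac1s\Bigr)(ab)^{s/2}+\frac1s\cdot\frac{a^s+b^s}2 .
\end{equation}
By continuity and homogeneity we may take $a=\e^y$ and $b=\e^{-y}$. Let $S$ be a sum of $s$ independent uniform signs. The left side is $(\cosh y)^s=\ex\cosh(yS)$. Comparing power series gives $\cosh(yS)-1\le(S/s)^2(\cosh(sy)-1)$. Since $\ex S^2=s$, inequality~\eqref{eq:two} follows.

We now prove that for all nonnegative functions $P$ and $R$,
\begin{equation}\label{eq:rev}
\ex[P(X)^sR(X')^s]\ge(\ex P\cdot\ex R)^s .
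\end{equation}
The lemma is the case of indicator functions. Suppose first that there is one coordinate. Let $x,y$ be independent samples, and put $a=P(x)R(y)$ and $b=P(y)R(x)$. By Jensen's inequality and~\eqref{eq:two},
\[
(\ex P\cdot\ex R)^s\le\ex\Bigl(\frac{a+b}2\Bigr)^s
\le\Bigl(1-\frac1s\Bigr)\bigl(\ex[(PR)^{s/2}]\bigr)^2+\frac1s\,\ex[P^s]\,\ex[R^s].
\]
Since $(\ex[(PR)^{s/2}])^2\le\ex[(PR)^s]$, the right side is at most $\ex[P(X)^sR(X')^s]$.

In general, condition on all coordinates of $X$ and $X'$ but the last. The one-coordinate case shows that the left side of~\eqref{eq:rev} does not increase when $P$ and $R$ are replaced by their averages over the last coordinate. Repeating this for each coordinate gives~\eqref{eq:rev}. \qed

\end{document}
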